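# A Short Proof of the Asymptotically Optimal Window Width for Stratified Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Breunig (2006) obtained the window width that minimizes the leading terms of the integrated mean squared error of a weighted kernel density estimator under independent stratified sampling. We give a short, complete proof. It assumes a symmetric, square-integrable kernel of order two and a population density with a square-integrable second derivative. Plancherel's identity gives the error exactly, one limit identifies its leading terms, and the inequality of arithmetic and geometric means minimizes them. No density is expanded in a Taylor series, and the stratum densities need not be smooth.

Under the same assumptions, the argument shows that this window width is asymptotic to every minimizer of the exact error as the effective sample size grows. It also gives the reference rule for normal strata with a normal kernel, and the asymptotic optimality of proportional allocation for fixed strata.

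Keywords: *kernel density estimation, stratified sampling, window width, characteristic function, proportional allocation*

JEL Classification: C14, C42

## 1 Introduction

A survey that samples its strata at different rates calls for a weighted density estimator, and the weights change how much one should smooth. The main result of Breunig (2006), his Proposition 1, quantifies the change. Suppose stratum $i$ has population share $\theta_i$ and supplies $n_i$ independent observations. Then the factor $1/n$ in the usual asymptotically optimal window width is replaced by $\sum_i\theta_i^2/n_i$. From this he derives a rule for normal strata and the optimality of proportional allocation. Related work includes Bellhouse and Stafford (1999) on complex surveys and Samawi et al. (2017) on stratified and ranked set samples.[^1]

Breunig expands the bias and variance within each stratum, refers to Silverman (1986) for the details, and minimizes the sum of the leading terms. A complete proof along these lines must also control the remainders after integration over the real line. Kabgani and Lotfian (2026, Lemmas 3.5 and 4.2, Theorem 4.3) give a recent self-contained treatment of that step for a single stratum. They use mollification, an integral Taylor formula, Minkowski's integral inequality, continuity of translation in $L^2$, dominated convergence and Young's inequality.

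The aim of this note is to prove the stratified result with less. We take the Fourier transform of the whole weighted estimator. The only probability calculation is then the variance of a sum of independent variables, and the only expansion is that of the cosine. Plancherel's identity and dominated convergence replace the list of tools above.

The ingredients are classical. For one stratum, the Fourier formula for the error goes back to Watson and Leadbetter (1963); see also Hjort and Ushakov (2026, equation (2.8)). Reading the bias from the kernel's transform near zero is an idea found in Parzen (1962). We claim no new method for that case. Our contribution is to organize the stratified problem so that one such formula proves all three of Breunig's results, remainders included.

Section 2 sets out the model, derives the formula and proves the window width result and its normal special case. We then show by example why the result must be read asymptotically, and finish with allocation. No result from the density estimation literature is assumed.

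[^1]: We know these two papers only through their abstracts, and our comparison of proofs does not cover them.

## 2 Kernel Density Estimation: Stratified Samples

There are $M$ strata, with densities $g_i$ and shares $\theta_i>0$ that sum to one. The population density is
$$f=\sum_{i=1}^M\theta_i g_i .$$
We observe independent variables $y_{ij}$, $j=1,\dots,n_i$, where $y_{ij}$ has density $g_i$ and $n_i\ge1$. The weighted estimator with window width $h>0$, and its integrated mean squared error, are
$$\hat f_w(y)=\sum_{i=1}^M\frac{\theta_i}{n_ih}\sum_{j=1}^{n_i}K\!\left(\frac{y_{ij}-y}{h}\right),\qquad I(h)=E\int(\hat f_w-f)^2 .$$
Put
$$S=\sum_{i=1}^M\frac{\theta_i^2}{n_i}.$$
Its reciprocal is the effective sample size in the sense of Kish (1965). We assume:

**(A1)** $K$ is symmetric, $\int(1+u^2)|K(u)|\,du<\infty$ and $\int K=1$. Also $\gamma_2=\int u^2K(u)\,du\neq0$ and $R=\int K^2<\infty$.

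**(A2)** $f$ has a weak second derivative, and $B=\int(f'')^2<\infty$.

These are Breunig's kernel conditions, together with what his formula needs in order to define a positive finite number. The kernel may take negative values. Condition (A2) holds, in particular, if $f$ is twice differentiable everywhere with $f''\in L^2$.

Let $\varphi(t)=\int e^{\mathrm ity}f(y)\,dy$, and let $\varphi_i$ and $k$ be the corresponding transforms of $g_i$ and $K$. By symmetry, $k(s)=\int\cos(su)K(u)\,du$. The transform of $f''$ is $-t^2\varphi(t)$, so Plancherel's identity gives
$$B=\frac1{2\pi}\int t^4|\varphi(t)|^2\,dt. \tag{1}$$
Since $\varphi$ is continuous and $\varphi(0)=1$, we have $B>0$. Since $|\varphi|\le1$, (1) also shows that $\varphi\in L^2$. Hence $f\in L^2$, and $g_i\in L^2$ because $0\le g_i\le f/\theta_i$.

The transform of $\hat f_w$ is $k(ht)\hat\varphi(t)$, where
$$\hat\varphi(t)=\sum_i\frac{\theta_i}{n_i}\sum_j e^{\mathrm ity_{ij}} .$$
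The variables $e^{\mathrm ity_{ij}}$ are independent, with means $\varphi_i(t)$ and variances $1-|\varphi_i(t)|^2$. In particular, $E\hat\varphi=\varphi$. Apply Plancherel's identity to $\hat f_w-f$, take expectations under the integral, and split into squared bias and variance. This gives the exact formula
$$I(h)=\underbrace{\frac1{2\pi}\int\bigl(1-k(ht)\bigr)^2|\varphi(t)|^2\,dt}_{b(h)}
+\underbrace{\sum_i\frac{\theta_i^2}{n_i}\,\frac1{2\pi}\int k(ht)^2\bigl(1-|\varphi_i(t)|^2\bigr)\,dt}_{v(h)} . \tag{2}$$
Both terms are nonnegative.

For the variance, use $\frac1{2\pi}\int k(ht)^2dt=R/h$, $\frac1{2\pi}\int|\varphi_i|^2=\int g_i^2$ and $|k|\le\int|K|$. They give
$$0\le\frac{RS}{h}-v(h)\le CS,\qquad C=\Bigl(\int|K|\Bigr)^2\max_i\int g_i^2<\infty . \tag{3}$$

For the bias, note that $(1-\cos x)/x^2$ is bounded and tends to $1/2$ at zero. By dominated convergence,
$$q(s)=\frac{1-k(s)}{s^2}=\int\frac{1-\cos su}{(su)^2}\,u^2K(u)\,du \tag{4}$$
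is bounded and tends to $\gamma_2/2$ as $s\to0$. By (1) and dominated convergence again,
$$\frac{b(h)}{h^4}=\frac1{2\pi}\int q(ht)^2\,t^4|\varphi(t)|^2\,dt\longrightarrow\frac{\gamma_2^2B}{4}\qquad(h\to0). \tag{5}$$

The leading terms in (3) and (5) add up to the criterion that Breunig minimizes:
$$A(h)=\frac{RS}{h}+\frac{\gamma_2^2B}{4}h^4 .$$

**Proposition 1:** *Let $K$ and $f$ be fixed and satisfy (A1) and (A2). The strata may be fixed, or may change with the sample provided that $\max_i\int g_i^2$ stays bounded.*

*(i) The unique minimizer of $A$ is*
$$h_{st}=\left(\frac{RS}{\gamma_2^2B}\right)^{1/5}
=\left(\frac{\int K^2\,\sum_i\theta_i^2/n_i}{\gamma_2^2\int\bigl[(\sum_i\theta_ig_i)''\bigr]^2}\right)^{1/5}. \tag{6}$$

*(ii) As $h\to0$, $I(h)/A(h)\to1$ uniformly in $n_1,\dots,n_M$.*

*(iii) For all sufficiently small $S$, the exact error $I$ attains its minimum over $h>0$. As $S\to0$, every choice of minimizer $h_0$ satisfies $h_0/h_{st}\to1$ and $I(h_0)/I(h_{st})\to1$.*

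Parts (i) and (ii) are Breunig's proposition and the approximation on which it rests. Part (iii) carries the conclusion over to the exact error.

**Proof:** (i) Substitution gives, for $x>0$,
$$A(xh_{st})=aS^{4/5}p(x),\qquad a=\tfrac54(\gamma_2^2BR^4)^{1/5},\qquad p(x)=\frac{x^4+4/x}{5}. \tag{7}$$
Here $p(x)$ is the average of the five numbers $x^4,\frac1x,\frac1x,\frac1x,\frac1x$, whose product is one. Thus $p(x)\ge1$, with equality only at $x=1$.

(ii) Compare each term of (2) with the matching term of $A$. By (3),
$$\left|\frac{I(h)}{A(h)}-1\right|\le\left|\frac{4b(h)}{\gamma_2^2Bh^4}-1\right|+\frac{Ch}{R}.$$
The right side does not involve the $n_i$, and it tends to zero by (5).

(iii) We first show that
$$\inf_{h\ge\delta}b(h)>0\qquad\text{for every }\delta>0. \tag{8}$$
The function $k$ is bounded and continuous, and it vanishes at infinity by the Riemann–Lebesgue lemma. By dominated convergence, $b$ is therefore continuous and tends to $\int f^2>0$ as $h\to\infty$. For each $h>0$, its integrand is positive at all small $t\ne0$, because $q(s)\to\gamma_2/2\ne0$ and $\varphi(0)=1$. So $b(h)>0$, and (8) follows.

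As $S\to0$ we have $h_{st}\to0$, and (ii) gives $I(h_{st})\sim aS^{4/5}\to0$. Since $I\ge b$, (8) shows that for small $S$ no $h\ge1$ does as well as $h_{st}$. On $(0,1]$ the function $I$ is continuous, by dominated convergence applied to $b(h)$ and to $RS/h-v(h)$. It tends to infinity at zero by (3). A minimizer $h_0$ therefore exists.

Now $b(h_0)\le I(h_{st})\to0$, so $h_0\to0$ by (8). Applying (ii) at both window widths gives
$$1\ge\frac{I(h_0)}{I(h_{st})}=(1+o(1))\,p(h_0/h_{st}).$$
Since $p\ge1$, both the ratio of errors and $p(h_0/h_{st})$ tend to one. The function $p$ is continuous, tends to infinity at $0$ and $\infty$, and equals one only at $1$. Hence $h_0/h_{st}\to1$. $\diamondsuit$

No individual $n_i$ has to be large. For example, the proposition covers $M\to\infty$ strata of equal share with one observation from each, so that $S=1/M$, as long as $f$ is fixed and $\max_i\int g_i^2$ is bounded.

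Several steps have known counterparts for a single stratum. An expansion that is uniform in the sample size, as in (ii), is given by Tsybakov (2009). The function $p$ is the usual measure of the cost of a wrong window width; see, for example, Kabgani and Lotfian (2026, equation (28)). The existence and limit of the exact minimizer are studied by Chacón et al. (2007).

Formula (1) also gives Breunig's reference rule, with no need to integrate products of second derivatives.

**Corollary 1:** *If $K$ is the standard normal density and $g_i$ is the $N(\mu_i,\sigma_i^2)$ density, then*
$$h_{st}=2^{-1/5}S^{1/5}(\lambda_1+\lambda_2)^{-1/5}.$$
*Here, with $s_{il}=(\sigma_i^2+\sigma_l^2)^{1/2}$ and $z_{il}=(\mu_i-\mu_l)/s_{il}$,*
$$\lambda_1=\frac38\sum_i\frac{\theta_i^2}{\sigma_i^5},\qquad
\lambda_2=\sum_i\sum_{l\ne i}\frac{\theta_i\theta_l}{\sqrt2\,s_{il}^5}\,(3-6z_{il}^2+z_{il}^4)\,e^{-z_{il}^2/2}.$$

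**Proof:** We have $\gamma_2=1$ and $R=1/(2\sqrt\pi)$. By (1),
$$B=\sum_{i,l}\theta_i\theta_l\left[\frac1{2\pi}\int t^4e^{\mathrm it(\mu_i-\mu_l)}e^{-s_{il}^2t^2/2}\,dt\right].$$
By Fourier inversion, the bracket is the fourth derivative of the $N(0,s_{il}^2)$ density at $\mu_i-\mu_l$, namely
$$\frac{(3-6z_{il}^2+z_{il}^4)\,e^{-z_{il}^2/2}}{\sqrt{2\pi}\,s_{il}^5}.$$
The terms with $i=l$ sum to $\lambda_1/\sqrt\pi$, and the others sum to $\lambda_2/\sqrt\pi$. Substitute into (6). $\diamondsuit$

Breunig's constant $0.87$ is $2^{-1/5}$ rounded. Closed forms of this kind for normal mixtures appear in Marron and Wand (1992).

### 2.1 Numerical properties

The asymptotic reading of Proposition 1 is necessary, because $h_{st}$ need not minimize the exact error in a finite sample. Take one standard normal stratum, one observation and the standard normal kernel. Formula (2) becomes
$$2\sqrt\pi\,I(h)=1+\frac1h-\frac{2}{\sqrt{1+h^2/2}} .$$
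The derivative of the right side is $-h^{-2}+h(1+h^2/2)^{-3/2}$, which has the sign of $h^2-2$. Thus $h_0=\sqrt2\approx1.41$, whereas $h_{st}=(4/3)^{1/5}\approx1.06$.

Breunig's statement refers simply to the mean squared error, but his proof minimizes $A$. Proposition 1 retains the full strength of what he derives.

### 2.2 Optimal allocation

It remains to divide a total of $n$ observations among the strata. Part (i) below is Breunig's Proposition 2, with the $n_i$ treated as real numbers, as they are in his proof. Part (ii) concerns integer allocations and the exact error.

**Proposition 2:** *Assume (A1) and (A2), with the kernel and the strata fixed.*

*(i) Among positive real $n_i$ with sum $n$, the allocation $n_i=n\theta_i$ uniquely minimizes $A(h_{st})$. It also uniquely minimizes $A(h)$ for each fixed $h$.*

*(ii) Let $n\to\infty$, and take positive integers $n_i$ with sum $n$ and $n_i/n\to\theta_i$. Let $I^*$ be the exact error of this allocation at its $h_{st}$. Then $I^*$ is asymptotic to the infimum of the exact error over all $h>0$ and all positive integer allocations with sum $n$.*

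**Proof:** (i) Expanding the square shows that
$$S=\frac1n+\sum_i\frac{(\theta_i-n_i/n)^2}{n_i}.$$
Hence $S\ge1/n$, with equality only when $n_i=n\theta_i$ for all $i$. Both $A(h)$ and $A(h_{st})=aS^{4/5}$ increase strictly with $S$.

(ii) For the given allocation $nS\to1$, so $I^*\sim an^{-4/5}$ by Proposition 1(ii). Take any sequence of competing allocations and window widths with errors $I\le I^*$. Their window widths tend to zero by (8). Proposition 1(ii), equation (7) and $S\ge1/n$ then give
$$I=(1+o(1))A\ge(1+o(1))\,an^{-4/5}.$$
Thus $I/I^*\to1$. Choosing the competitors within $1/n=o(I^*)$ of the infimum proves the claim. $\diamondsuit$

Formula (2) also explains why the answer differs from the one for estimating a mean. Its variance term has the form $\sum_i\theta_i^2v_i/n_i$, for which the allocation of Neyman (1934) is $n_i\propto\theta_i\sqrt{v_i}$. The calculation behind (3) shows that every $v_i$ lies between $R/h-C$ and $R/h$. For small $h$ the strata are therefore equally variable to first order, and Neyman's allocation approaches the proportional one.

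## 3 Concluding Remarks

The proof rests on two features of (2). The bias depends on the strata only through $f$, and the leading variance term depends on the design only through $S$. The window width then follows from an inequality between means, and the allocation from a sum of squares.

We have worked in Breunig's model of independent draws from stratum densities, with a window width that does not depend on the data. Sampling without replacement, clustering and the effect of estimating $B$ are not covered.
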